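# Optimal approximations for maximum DS decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum DS decomposition asks for a set maximizing $h=f-g$, where $f$ and $g$ are monotone submodular. We determine its approximability for every pair of curvatures $c_f,c_g$. Without constraints, the best coefficient in $h(S)\ge\alpha f(O)-g(O)$ is
$$\alpha=1-\min_{0\le s\le1}\left[c_fe^{-(1-c_g)s}+(1-c_f)c_gs\right],$$
and a deterministic algorithm with no parameters attains it. Under a cardinality or matroid constraint, the threshold is the same expression with $s=1$. We also give optimal bounds that contain no curvature. Exceeding these bounds takes exponentially many value queries. Without constraints, and under partition matroids, it is also NP-hard for explicit coverage functions.

**Keywords:** Non-submodularity · DS decomposition · Curvature · Hardness of approximation

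## 1 Introduction

The approximability of monotone submodular maximization is well understood. Nemhauser et al. (1978) [15] obtained the ratio $1-e^{-1}$ under a cardinality constraint. Conforti and Cornuéjols (1984) [7] refined it using the curvature $c$, and Sviridenko et al. (2017) [19] showed that the optimal ratio is $1-c/e$.

Many objectives are not submodular, but they can always be written in terms of submodular functions.

**Lemma 1.** *(Iyer and Bilmes 2012 [13]) For every $h:2^\Omega\to\mathbb R$ there are monotone submodular functions $f,g$ with $h=f-g$.*

Chen, Yang, Gao and Jin [5] introduced Conditioned Greedy for maximizing such a difference. For every feasible set $O$, their two choices of weights give
$$f(S)-(e^{-1}-c_g)g(S)\ge(1-e^{-1})[f(O)-g(O)],\tag{1}$$
$$f(S)-(1-c_g)g(S)\ge(1-e^{-1})f(O)-g(O).\tag{2}$$
These hold deterministically under a cardinality constraint, and in expectation for their unconstrained algorithm. They asked how to remove the curvature from the guarantee and how to reach the optimal approximation.

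This paper treats both questions. Its contributions are the following.

- **A bound without curvature.** For the unconstrained problem, we find deterministically one set $S$ such that, for all $O\subseteq\Omega$ and $t\in[0,1]$,
$$h(S)\ge h(O)-e^{-t}\Big[f(O)-\sum_{j\in O}f(j\mid\Omega\setminus j)\Big]-t\Big[\sum_{j\in O}g(j)-g(O)\Big].\tag{3}$$
Theorem 2 is a slightly stronger form of (3), and Theorem 1 is its counterpart for matroids.

- **Matching hardness.** Theorems 1 and 2 are optimal for all values of the four quantities that occur in them (Theorem 3).

- **Exact thresholds.** For all $c_f,c_g\in[0,1]$ and $\beta>0$, we find the best $\alpha$ in $h(S)\ge\alpha f(O)-\beta g(O)$, with and without constraints (Theorems 4 and 5). For $\beta=1$ and $0<c_g<c_f<1$, the unconstrained threshold strictly exceeds the bounds of both Perrault et al. [16] and El Halabi and Jegelka [8].

The table shows some values of $\alpha$ for $\beta=1$.

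| $(c_f,c_g)$ | [16], unconstrained | [8], unconstrained | Theorem 5, unconstrained | Theorem 4, matroid |
|---|---|---|---|---|
| $(0.5,\,0.2)$ | 0.551 | 0.500 | 0.675 | 0.675 |
| $(0.5,\,0.4)$ | 0.451 | 0.500 | 0.532 | 0.526 |
| $(0.3,\,0.2)$ | 0.551 | 0.700 | 0.731 | 0.725 |

Section 2 reviews earlier work. Sections 3 and 4 present the constrained and the unconstrained algorithm. Section 5 proves that both are optimal, Section 6 specializes to bounded curvature, and Section 7 concludes.

## 2 Related Works

Most earlier guarantees require a modular cost $g$. Sviridenko et al. (2017) [19] and Feldman (2021) [10] obtained $(1-e^{-1})f(O)-g(O)$ under a matroid constraint, up to a small error. Harshaw et al. (2019) [11] gave a greedy algorithm for a cardinality constraint. Buchbinder and Feldman (2024) [4] gave a deterministic local search for matroids. Without constraints, Jin et al. (2021) [14] analyzed a ratio greedy algorithm, and Bodek and Feldman (2022) [2] showed that the trade-off $(1-e^{-\beta})f(O)-\beta g(O)$ is optimal.

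For submodular $g$, the closest results besides [5] concern the unconstrained problem. Perrault et al. (2021) [16] obtained $h(S)\ge(1-e^{-(1-c_g)})f(O)-g(O)$. A theorem of El Halabi and Jegelka (2020) [8] gives $h(S)\ge(1-c_f)f(O)-g(O)-\varepsilon$. Their algorithm queries only $h$, whereas [5], [16] and this paper query $f$ and $g$ separately. Chen and Kuhnle (2026) [6] extended curvature to objectives that may be negative but are themselves submodular.

We borrow several tools. Splitting a modular part off $f$ comes from [19], and modular bounds for DS functions come from [13]. Algorithm 1 adapts the local search of [4] so that it returns a fraction of a base. A randomized form of Theorem 1 could also be derived by stopping the algorithm of [10] early, so the main news in the constrained case is optimality. The second phase of Algorithm 2 is the ratio greedy of [14].

Our hard instances use the gadget of Feige (1998) [9], the symmetry argument of Vondrák (2013) [21], and a hidden cheap set as in Svitkina and Fleischer (2011) [20]. The new steps are the joint analysis of submodular minimization and ratio greedy, and a coupling of utility and cost that matches this analysis.

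## 3 Colored Local Search Algorithm

Throughout, $|\Omega|=n$, and $f,g$ are monotone submodular with $f(\emptyset)=g(\emptyset)=0$. We write $f(T\mid S)=f(S\cup T)-f(S)$ and $x^+=\max\{x,0\}$. This section treats
$$\max_{S\in\mathcal I}\ h(S)=f(S)-g(S),$$
where $(\Omega,\mathcal I)$ is a matroid of rank $r\ge1$. A cardinality constraint is a special case.

**Definition 1.** *Let*
$$\ell(T)=\sum_{j\in T}f(j\mid\Omega\setminus j),\qquad b(T)=\sum_{j\in T}g(j),\qquad f_0=f-\ell,\qquad \kappa=b-\ell.$$
*The profile of a set $O$ is $(F,L,G,B)=(f(O),\ell(O),g(O),b(O))$. For a profile, put*
$$\varphi_t=(1-e^{-t})(F-L)+t(L-B),\qquad \Phi=\max_{0\le t\le1}\varphi_t,$$
$$\psi_t=\begin{cases}\varphi_t+(1-t)(L-G)^+,&0\le t\le1,\\ \varphi_t+(1-t)L,&t\ge1,\end{cases}\qquad \Psi=\sup_{t\ge0}\psi_t.$$

**Definition 2.** *([7]) The curvature $c_f$ is the least $c\in[0,1]$ such that $f(j\mid\Omega\setminus j)\ge(1-c)f(j)$ for all $j$. The curvature $c_g$ is defined in the same way.*

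By submodularity, $f_0$ is monotone submodular with $f_0(\emptyset)=0$, and
$$(1-c_f)f\le\ell\le f,\qquad (1-c_g)b\le g\le b,\qquad h\ge f_0-\kappa.\tag{4}$$
The modular function $\kappa$ may have either sign.

Add $r$ dummy elements that affect none of these functions. Call a set independent if it has at most $r$ elements and its part in $\Omega$ lies in $\mathcal I$. This is a matroid in which every member of $\mathcal I$ extends to a base by dummies.

Fix $\varepsilon\in(0,1)$ and $N=\lceil2/\varepsilon\rceil$. A *colored base* is a base $X$ with a color in $[N]$ for each of its elements. For $J\subseteq[N]$, let $X_J$ consist of the elements whose color is in $J$. Let $E_i(X)$ be the average of $f_0(X_J)$ over all $J$ with $|J|=i$. For $m\in[N]$, define
$$P_m(X)=\sum_{i=1}^m\frac{d_i}{i}E_i(X)-\frac mN\kappa(X),\qquad d_i=\Big(1+\frac1N\Big)^{i-m-1}.$$
A *move* deletes one element and inserts one element, possibly the same, with any color, so that the result is a colored base.

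> **Algorithm 1: Colored Local Search**
> Input: $f$, $g$, the matroid, $\varepsilon$
> 1. For each $m\in[N]$ and each $\mu\in\{0\}\cup\{f_0(j):j\in\Omega\}$, do steps 2–5.
> 2. Restrict the matroid to the elements with $f_0(j)\le\mu$.
> 3. Let $X$ be a base minimizing $\kappa$, colored arbitrarily.
> 4. While some move increases $P_m$ by more than $\varepsilon\mu/(2r)$, apply it.
> 5. Record $X_J\cap\Omega$ for every $J\subseteq[N]$.
> 6. Return the recorded set $S$ with the largest value of $h$.

The sum in $P_m$ stays in $[0,Nr\mu]$, and $\kappa(X)$ never falls below its initial value. Each run therefore makes at most $2Nr^2/\varepsilon$ moves, and the total time is $2^{O(1/\varepsilon)}\mathrm{poly}(n)$.

**Property 1.** For every $O\in\mathcal I$ and $m\in\{0,\dots,N\}$,
$$h(S)\ge\Big(1-\big(1+\tfrac1N\big)^{-m}-\frac\varepsilon2\Big)f_0(O)-\frac mN\kappa(O).$$

*Proof.* The empty set is recorded, which settles $m=0$. Let $m\ge1$, and extend $O$ to a base by dummies. Consider the final $X$ of the run with $\mu=\max_{j\in O}f_0(j)\le f_0(O)$.

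By Brualdi's exchange theorem [3], there is a bijection $\pi:X\to O$, equal to the identity on $X\cap O$, such that every $X-x+\pi(x)$ is a base. Deleting $x$ and inserting $\pi(x)$ with color $\nu$ changes $f_0(X_J)$ by at least
$$\mathbf 1[\nu\in J]\,f_0(\pi(x)\mid X_J)-\big[f_0(X_J)-f_0(X_J\setminus x)\big].$$
Average over $\nu$ and sum over $x$. By monotonicity and submodularity, the result is at least
$$\frac{|J|}N\big[f_0(O)-f_0(X_J)\big]-\sum_{\nu\in J}\big[f_0(X_J)-f_0(X_{J\setminus\nu})\big].$$
The average of this expression over $|J|=i$ is $i\,[f_0(O)/N-(1+1/N)E_i+E_{i-1}]$. No move gains more than $\varepsilon\mu/(2r)$, so
$$\begin{aligned}\frac{\varepsilon\mu}2&\ge\sum_{i=1}^md_i\Big[\frac{f_0(O)}N-\Big(1+\frac1N\Big)E_i+E_{i-1}\Big]-\frac mN[\kappa(O)-\kappa(X)]\\&=(1-d_1)f_0(O)-\frac mN\kappa(O)-\Big[E_m-\frac mN\kappa(X)\Big].\end{aligned}$$
The equality uses $(1+1/N)d_i=d_{i+1}$, $d_{m+1}=1$ and $E_0=0$. The last bracket is the average of $(f_0-\kappa)(X_J)$ over $|J|=m$. By (4), it is at most $h(S)$. □

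**Theorem 1.** *For every $O\in\mathcal I$, the output of Algorithm 1 satisfies $h(S)\ge\Phi-\varepsilon(F-L)$.*

*Proof.* Given $t\in[0,1]$, write $tN=m+\sigma$ with $m\in\{0,\dots,N-1\}$ and $\sigma\in[0,1]$. Combine Property 1 for $m$ and $m+1$ with weights $1-\sigma$ and $\sigma$. The coefficient of $\kappa(O)=B-L$ becomes $-t$. Moreover,
$$\Big(1-\frac1{N+1}\Big)^m\Big(1-\frac\sigma{N+1}\Big)\le e^{-tN/(N+1)}\le e^{-t}+\frac\varepsilon2.$$
Hence $h(S)\ge\varphi_t-\varepsilon f_0(O)$. □

## 4 Minimize-then-Greedy Algorithm

We turn to the unconstrained problem
$$\max_{S\subseteq\Omega}\ h(S)=f(S)-g(S).$$
Here we can exceed $\Phi$. The function $g-\ell$ is submodular, so it can be minimized exactly in strongly polynomial time [12]. This finds groups of elements that are profitable together even when no single element is. It also leaves every other element with a positive price $\kappa(j)$, and a greedy phase can then collect value from $f_0$. The analysis shows that the gains of the two phases add up.

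> **Algorithm 2: Minimize-then-Greedy**
> Input: $f$, $g$
> 1. Let $A$ be a minimizer of $g-\ell$.
> 2. While some $j\notin A$ has $g(j\mid A)=\ell(j)$, add $j$ to $A$.
> 3. Set $S\leftarrow A$.
> 4. While some $j\notin S$ has $f_0(j\mid S)>\kappa(j)$, add to $S$ an element $j\notin S$ maximizing $f_0(j\mid S)/\kappa(j)$.
> 5. Return $S$.

After step 2, the set $A$ is still a minimizer, and $\kappa(j)\ge g(j\mid A)-\ell(j)>0$ for all $j\notin A$. Thus step 4 is well defined. Put
$$M=\ell(A)-g(A)=\max_{T\subseteq\Omega}\,[\ell(T)-g(T)]\ge0.$$
The next property is the guarantee of [14] in the form we need. We include a short proof.

**Property 2.** For all $T\subseteq\Omega\setminus A$ and $t\ge0$,
$$f_0(S\mid A)-\kappa(S\setminus A)\ge(1-e^{-t})f_0(T\mid A)-t\kappa(T).$$

*Proof.* Let the $i$-th element added in step 4 have $f_0$-gain $\Delta_i$ and ratio $\rho_i>1$. The ratios are non-increasing by submodularity. For $\theta\ge1$, let $S^\theta$ consist of $A$ and the added elements with $\rho_i>\theta$.

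The selection and stopping rules give $f_0(j\mid S^\theta)\le\theta\kappa(j)$ for all $j\notin S^\theta$. Hence $f_0(S^\theta\mid A)\ge f_0(T\mid A)-\theta\kappa(T)$. The left side of the claim equals
$$\sum_i\Delta_i\Big(1-\frac1{\rho_i}\Big)=\int_1^\infty\frac{f_0(S^\theta\mid A)}{\theta^2}\,d\theta\ge\int_1^{e^t}\frac{f_0(T\mid A)-\theta\kappa(T)}{\theta^2}\,d\theta,$$
and the last integral equals the right side. □

**Property 3.** Let $O\subseteq\Omega$, $O_1=O\cap A$ and $O_2=O\setminus A$. For all $t\ge0$,
$$h(S)\ge M+f_0(O_1)+(1-e^{-t})f_0(O_2\mid O_1)-t\kappa(O_2).$$

*Proof.* We have
$$\begin{aligned}h(S)&\ge M+f_0(A)+f_0(S\mid A)-\kappa(S\setminus A)\\&\ge M+e^{-t}f_0(A)+(1-e^{-t})f_0(A\cup O)-t\kappa(O_2)\\&\ge M+e^{-t}f_0(O_1)+(1-e^{-t})f_0(O)-t\kappa(O_2).\end{aligned}$$
The three steps use, in order, $g(S)\le g(A)+b(S\setminus A)$, Property 2 with $T=O_2$, and the monotonicity of $f_0$. The last line is the claimed bound. □

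**Theorem 2.** *For every $O\subseteq\Omega$, the output of Algorithm 2 satisfies $h(S)\ge\Psi$. In particular, (3) holds.*

*Proof.* Property 3 gives
$$h(S)\ge(1-e^{-t})(F-L)+M-t\kappa(O_2).$$
By the definition of $M$, we have $M\ge(L-G)^+$ and $M\ge\ell(O_1)-g(O_1)\ge-\kappa(O_1)$.

For $t\le1$, combine these two bounds with weights $1-t$ and $t$. This gives
$$M-t\kappa(O_2)\ge(1-t)(L-G)^++t(L-B).$$
For $t\ge1$, add $M\ge\ell(O_1)-tb(O_1)$ and $-t\kappa(O_2)\ge\ell(O_2)-tb(O_2)$. This gives $M-t\kappa(O_2)\ge L-tB$.

In both cases $h(S)\ge\psi_t$. Replacing $(L-G)^+$ by $L-G$ yields (3). □

**Remark.** We have $\psi_0\ge(1-c_f)F-G$, which is the bound of [8]. We also have $\psi_t\ge(1-e^{-t})F-tB$ for all $t\ge0$. This contains the bound of [16] at $t=1-c_g$, and the bound of [14] when $g$ is modular.

## 5 Optimality of the Two Algorithms

We call a guarantee *oracle-hard* if no randomized algorithm with $2^{o(n)}$ value queries meets it in expectation. We call it *NP-hard* if, unless P = NP, no polynomial-time algorithm meets it on explicitly given weighted coverage functions.

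Both kinds of hardness come from a utility $u$ and a cost $v$ that hide the same set.

**Definition 3.** *A $k$-pair consists of monotone submodular functions $u,v$ that vanish on $\emptyset$, have singleton values at most $1/k$, and satisfy $u\le1$. Given $\delta\in(0,1)$, a set $O$ is planted if $|O|=k$, $u(O)\ge1-\delta$ and $v(O)\le\delta$.*

Note that $v(S)\le|S|/k$ for all $S$. We show that, even when a planted set exists, it is hard to find a set violating
$$u(S)\le1-e^{-v(S)}+\delta,\tag{5}$$
or, in the constrained case, a feasible set violating
$$v(S)\ge|S|/k-\delta.\tag{6}$$

**Lemma 2.** *Fix $\delta$. There is a random $k$-pair on $n=\Theta(k)$ elements that always has a planted set and has the following property. With probability $1-o(1)$, the output $S$ of any algorithm making $2^{o(n)}$ queries satisfies (5), and also (6) if $|S|\le k$.*

*Proof.* Let $T=1/\delta$ and $n=\lceil2(T+1)/\delta\rceil k$. Choose a uniformly random $k$-subset $O$, and write $x=|S\cap O|/k$ and $y=|S\setminus O|/k$. Let $\eta(x)=e^{-x}$ on $[0,\delta]$ and $\eta(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. Define
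$$u(S)=\min\{1-e^{-T},\,1-\eta(x)e^{-y}\},\qquad v(S)=\min\{T,\,y+\min\{x,\delta\}\}.$$
Both partial derivatives of $1-\eta(x)e^{-y}$ lie in $[0,1]$ and are non-increasing in each variable. Truncation preserves monotone submodularity, so $(u,v)$ is a $k$-pair. Substituting $(x,y)=(1,0)$ shows that $O$ is planted.

Let $v^*(S)=\min\{T,|S|/k\}$ and $u^*=1-e^{-v^*}$. These functions do not depend on $O$. Fix a set $S$.

- If $|S|\ge(T+1)k$, then $y\ge T$, and the two pairs agree at $S$.
- Otherwise $\mathbb E[x]=|S|/n\le\delta/2$. Hoeffding's inequality for sampling without replacement gives $\Pr[x>\delta]\le e^{-\delta^2k/2}$. The pairs agree at $S$ whenever $x\le\delta$.

Fix the random bits of the algorithm and run it on $(u^*,v^*)$. By a union bound, with probability $1-o(1)$ the pairs agree on all its queries and on its output. In that event the run on $(u,v)$ is identical, and its output has the stated properties. □

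For NP-hardness we use Label Cover. An instance is a biregular bipartite graph with sides $W,Y$, together with a map $\pi_{wy}:\Sigma\to\Gamma$ for each edge. Labels $\sigma_w\in\Sigma$ and $\gamma_y\in\Gamma$ satisfy the edge $wy$ if $\pi_{wy}(\sigma_w)=\gamma_y$. For every $\xi>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\xi$ fraction of the edges ([1,17]; see [9] for regularity).

**Lemma 3.** *Fix $\delta$. Given a $k$-pair of weighted coverage functions and a partition matroid of rank $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some independent set is planted.*
- *No: every set satisfies (5), and every independent set satisfies (6).*

*Proof.* Let $D=\lceil3/\delta\rceil$ and $\xi=D^{-11}$. Given a Label Cover instance, put $k=|W|$ and $\Omega=W\times\Sigma$. Write $S_w=\{\sigma:(w,\sigma)\in S\}$. Call $S$ independent if $|S_w|\le1$ for every $w$.

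Choose a uniform $y\in Y$, independent uniform neighbors $w_1,\dots,w_D$ of $y$, and an independent uniform map $\chi:\Gamma\to[D]$. Each $w_i$ is uniform in $W$. Put
$$\Lambda_i=\pi_{w_iy}(S_{w_i}),\qquad Z=\frac1D\Big|\bigcup_i\Lambda_i\Big|,$$
and define
$$u(S)=\Pr\big[\chi(\gamma)=i\text{ for some }i\text{ and some }\gamma\in\Lambda_i\big],\qquad v(S)=\Big(1-\frac1D\Big)\mathbb E[Z]+\frac{|S|}{Dk}.$$
The probability space has polynomial size, so these are explicit weighted coverage functions. By a union bound over $i$, both $u$ and $\mathbb E[Z]$ are at most $1/k$ on singletons. Hence $(u,v)$ is a $k$-pair and $v(S)\ge\mathbb E[Z]$.

If a labeling satisfies all edges, let $O=\{(w,\sigma_w):w\in W\}$. Then every $\Lambda_i$ equals $\{\gamma_y\}$. So $u(O)=1$ and $v(O)\le2/D\le\delta$.

Now suppose that every labeling satisfies at most a $\xi$ fraction of the edges. If $|S|\ge D^2k$, then $e^{-v(S)}\le e^{-D}\le\delta$, and (5) follows from $u\le1$. So assume $|S|<D^2k$. Let $\mathcal C$ be the event that the sets $\Lambda_i$ are not pairwise disjoint. We claim that
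$$\Pr[\mathcal C]\le2/D.\tag{7}$$

Put $K=D^4$. By Markov's inequality and a union bound, the probability that some $|S_{w_i}|$ exceeds $K$ is at most $1/D$.

Consider the following random labeling. Each $w$ receives a uniform element of $S_w$. Independently, each $y$ picks a uniform neighbor $w'$ and a uniform $\sigma'\in S_{w'}$, and receives $\pi_{w'y}(\sigma')$. Arbitrary labels are used when a list is empty. The expected fraction of satisfied edges is at least
$$K^{-2}\Pr\big[\Lambda_1\cap\Lambda_2\ne\emptyset,\ |S_{w_1}|\le K,\ |S_{w_2}|\le K\big].$$
This probability is therefore at most $K^2\xi$. A union bound over pairs of indices gives $\Pr[\mathcal C]\le1/D+D^2K^2\xi=2/D$, proving (7).

Fix $(y,w_1,\dots,w_D)$ outside $\mathcal C$. The event defining $u$ then fails with probability
$$\Big(1-\frac1D\Big)^{DZ}\ge e^{-Z}e^{-Z/(D-1)}\ge e^{-Z}-\frac{Ze^{-Z}}{D-1}\ge e^{-Z}-\frac1D.$$
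By (7) and Jensen's inequality,
$$u(S)\le\mathbb E[1-e^{-Z}]+\frac3D\le1-e^{-\mathbb E[Z]}+\delta\le1-e^{-v(S)}+\delta.$$

Finally, let $S$ be independent. Then $\frac1D\sum_i|\Lambda_i|$ is at most $1$, has mean $|S|/k$, and equals $Z$ outside $\mathcal C$. Hence $v(S)\ge\mathbb E[Z]\ge|S|/k-2/D$, which gives (6). □

**Theorem 3.** *Fix numbers $0\le L\le F$, $0\le G\le B$ and $\varepsilon>0$. Consider only instances that have a feasible set $O$ with*
$$f(O)\ge F-\varepsilon,\quad \ell(O)\ge L-\varepsilon,\quad g(O)\le G+\varepsilon,\quad b(O)\le B+\varepsilon.$$

*(a) Reaching $h(S)\ge\Phi+\varepsilon$ is oracle-hard under a cardinality constraint and NP-hard under a partition matroid. If $L\le G$, it is also NP-hard under a cardinality constraint.*

*(b) If $L\le G$, reaching $h(S)\ge\sup_{t\ge0}\varphi_t+\varepsilon$ without constraints is oracle-hard and NP-hard.*

*(c) Reaching $h(S)\ge\Psi+\varepsilon$ without constraints is oracle-hard and NP-hard.*

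*In (a) and (b), one may also require $c_f\le1-L/F$ and $c_g\le1-G/B$, where $0/0$ is read as $1$.*

*Proof.* Take a pair from Lemma 2 or Lemma 3 with $\delta$ sufficiently small, and set
$$f(S)=L\frac{|S|}k+(F-L)u(S),\qquad g(S)=G\frac{|S|}k+(B-G)v(S).\tag{8}$$
The marginals of $f$ lie in $[L/k,F/k]$, and those of $g$ lie in $[G/k,B/k]$. This gives the curvature bounds. A planted set satisfies
$$f(O)\ge F-\delta F,\quad \ell(O)\ge L,\quad g(O)\le G+\delta B,\quad b(O)\le B.$$

If $t=|S|/k\le1$ and $S$ satisfies (5) and (6), then $t-\delta\le v(S)\le t$. Hence
$$h(S)\le\varphi_t+\delta(F+B).\tag{9}$$
If $L\le G$ and $S$ satisfies (5), then $|S|/k\ge v(S)$ gives
$$h(S)\le(F-L)u(S)-(B-L)v(S)\le\varphi_{v(S)}+\delta F.\tag{10}$$
Here $v(S)\le1$ whenever $|S|\le k$.

In the settings of (a) and (b), $h\le F$ on all feasible sets. So the exceptional event of Lemma 2 adds only $o(1)$ to the expected value, and (9) and (10) give the oracle bounds. With Lemma 3, an algorithm reaching the stated value would distinguish Yes from No. This proves (a) and (b).

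If the weights in (8) are irrational, the reduction rounds $L,G$ up and $F-L,B-G$ down, preserving $L\le G$ when it holds. This increases neither curvature bound and changes the other bounds arbitrarily little.

For (c), let $z\in I=[(L-G)^+,L]$. Use the instances of (b) for $(F-z,L-z,G,B)$. Add one element that contributes $z$ to $f$ modularly and nothing to $g$. The planted set together with this element meets the requirement on $O$, and the bound in (b) becomes $\sup_{t\ge0}[\varphi_t+(1-t)z]$.

The bracket is continuous, concave in $t$ and affine in $z$, and $I$ is compact. Sion's minimax theorem [18] therefore gives
$$\min_{z\in I}\,\sup_{t\ge0}\,[\varphi_t+(1-t)z]=\sup_{t\ge0}\,\min_{z\in I}\,[\varphi_t+(1-t)z]=\sup_{t\ge0}\psi_t=\Psi.$$
Choosing a minimizing $z$ proves (c). □

## 6 Two Special Cases with Bounded Curvature

Now consider all instances whose curvatures are at most given numbers $c_f,c_g$. Put
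$$p=1-c_f,\qquad q=1-c_g,\qquad a(t)=pt+(1-p)(1-e^{-t}).$$
The function $a$ is concave and strictly increasing. As in [2], an *$(\alpha,\beta)$-approximation* returns a set $S$ with $h(S)\ge\alpha f(O)-\beta g(O)$ for every feasible $O$.

For $\lambda\ge0$, both hardness proofs use the profile
$$(F,L,G,B)=(1,p,q\lambda,\lambda),\qquad\text{for which}\qquad\varphi_t+\beta G=a(t)+\lambda(q\beta-t).\tag{11}$$

### 6.1 Case 1: Cardinality and matroid constraints

**Theorem 4.** *Let $\beta>0$, $\tau=\min\{1,q\beta\}$ and $\alpha_M=a(\tau)$. Algorithm 1 is an $(\alpha_M-\varepsilon,\beta)$-approximation. For every $\alpha>\alpha_M$, an $(\alpha,\beta)$-approximation is oracle-hard under a cardinality constraint and NP-hard under a partition matroid. If $c_f=1$, it is also NP-hard under a cardinality constraint.*

*Proof.* By (4), $L\ge pF$ and $\tau B\le\beta G$. Since $\tau\ge1-e^{-\tau}$, we get $\varphi_\tau\ge a(\tau)F-\beta G$. Theorem 1 now gives the guarantee.

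For hardness, use (11) with $\lambda=a'(q\beta)$ if $q\beta\le1$, and with $\lambda=0$ otherwise. In both cases $\Phi=\alpha_M-\beta G$. On the instances of Theorem 3(a), an $(\alpha,\beta)$-approximation would reach $\alpha(1-\varepsilon)-\beta(G+\varepsilon)$. This exceeds $\Phi+\varepsilon$ for small $\varepsilon$. If $c_f=1$, then $L=0\le G$, so the last statement of Theorem 3(a) applies. □

**Corollary 1.** *Let $c_g<1$. Under any matroid constraint, and up to an error $\varepsilon f(O)$, the guarantees (1) and (2) can be improved respectively to*
$$f(S)-(1-c_f/e)(1-c_g)\,g(S)\ge(1-c_f/e)[f(O)-g(O)],$$
$$f(S)-(1-c_g)\,g(S)\ge(1-c_f/e)f(O)-g(O).$$
*In either line, increasing the multiplier of $g(S)$ or of $f(O)$ alone is oracle-hard under a cardinality constraint.*

*Proof.* Let $\theta$ be the multiplier of $g(S)$. Apply Theorem 4 to the pair $(f,\theta g)$ with $\beta=1/q$, so that $\tau=1$ and $\alpha_M=1-c_f/e$. A larger $\theta$ with the same right side forces $\tau<1$, and then $a(\tau)<1-c_f/e$. □

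**Remark.** If nothing is assumed about $c_f$, then (2) cannot be improved in the worst case unless P = NP. So the second choice of weights in [5] is optimal for that class, among all polynomial-time algorithms. The guarantee (1) is not optimal.

### 6.2 Case 2: No constraint

**Theorem 5.** *Let $\beta>0$ and*
$$\alpha_U=\min\Big\{1,\ \max_{0\le s\le\beta}\big[p(\beta-c_gs)+c_f(1-e^{-qs})\big]\Big\}.$$
*Algorithm 2 is an $(\alpha_U,\beta)$-approximation, for all $\beta$ simultaneously. For every $\alpha>\alpha_U$, an $(\alpha,\beta)$-approximation is oracle-hard and NP-hard.*

*Proof.* Fix $s\in[0,\beta]$, and put
$$t=qs,\qquad\gamma=\beta-s+t,\qquad\alpha_s=p\gamma+(1-p)(1-e^{-t}).$$
Then $\alpha_s$ is the bracket in the statement, and $1-e^{-t}\le t\le\gamma\le\beta$. Consequently, for $x,y\ge0$ with $y\ge p(x+y)$,
$$(1-e^{-t})x+\gamma y\ge\alpha_s(x+y).\tag{12}$$
We bound the terms of Property 3 in two groups.

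First consider $O_2$. Curvature gives $qb(O_2)\le g(O_2\mid A)$. Since $A$ minimizes $g-\ell$, also $\ell(O_2)\le g(O_2\mid A)$. Multiply these inequalities by $s$ and $\beta-s$ and add them. Since $g(O_2\mid A)\le g(O_2\mid O_1)$, we obtain
$$-t\kappa(O_2)\ge\gamma\ell(O_2)-\beta g(O_2\mid O_1).$$
As $\ell(O_2)\ge pf(O_2\mid O_1)$, inequality (12) yields
$$(1-e^{-t})f_0(O_2\mid O_1)-t\kappa(O_2)\ge\alpha_sf(O_2\mid O_1)-\beta g(O_2\mid O_1).\tag{13}$$

Next consider $O_1$. If $\beta\ge1$, then $M+f_0(O_1)\ge f(O_1)-\beta g(O_1)$. If $\beta<1$, then $M\ge\beta M\ge\gamma\ell(O_1)-\beta g(O_1)$, and (12) applies with $x=f_0(O_1)$ and $y=\ell(O_1)$. In both cases,
$$M+f_0(O_1)\ge\min\{1,\alpha_s\}f(O_1)-\beta g(O_1).\tag{14}$$
Adding (13) and (14) and maximizing over $s$ proves the guarantee.

For hardness, $\alpha>1$ is impossible already for $g=0$ and $f(S)=|S|$. So let $\alpha>\alpha^*:=\max_s\alpha_s$. First assume $q>0$. Substituting $t=qs$ gives
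$$\alpha^*=\max_{0\le t\le q\beta}\Big[a(t)+\frac pq(q\beta-t)\Big].$$
Use (11) with $\lambda=\max\{p/q,\,a'(q\beta)\}$, so that $L\le G$.

Since $\lambda\ge a'(q\beta)$, the concave function $a(t)+\lambda(q\beta-t)$ attains its maximum over $t\ge0$ in $[0,q\beta]$. This maximum is $\alpha^*$ if $\lambda=p/q$, and it is $a(q\beta)\le\alpha^*$ otherwise. Hence $\sup_{t\ge0}\varphi_t\le\alpha^*-\beta G$. Theorem 3(b) with small $\varepsilon$ now rules out an $(\alpha,\beta)$-approximation.

The case $q=0$ follows because its class contains the classes with $q>0$, and $\alpha^*$ is continuous in $q$. □

Carrying out the maximization for $\beta=1$ gives a closed form.

**Corollary 2.** *Let $\beta=1$, $0<c_f,c_g<1$ and $R=\dfrac{c_f(1-c_g)}{c_g(1-c_f)}$. Then*
$$\alpha_U=\begin{cases}1-c_f,&R\le1,\\[2pt] 1-c_f\,\dfrac{1+\ln R}{R},&1<R<e^{1-c_g},\\[6pt] 1-c_fe^{-(1-c_g)}-c_g(1-c_f)=\alpha_M,&R\ge e^{1-c_g}.\end{cases}$$

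*Proof.* The derivative of $\alpha_s$ is $pc_g(Re^{-qs}-1)$. So the unique maximizer is the point of $[0,1]$ nearest to $(\ln R)/q$. □

**Remark.** Let $0<c_g<c_f<1$. Then $R>1$, so $\alpha_U>1-c_f$. Also $\alpha_U\ge a(q)>1-e^{-q}$. Thus Algorithm 2 strictly improves the bounds of both [8] and [16]. In the middle range, $\alpha_U$ exceeds $\max\{1-c_f,\alpha_M\}$ as well.

## 7 Conclusions

We gave deterministic algorithms for maximum DS decomposition whose guarantees contain no curvature, and we proved that these guarantees are optimal. They yield the exact approximation threshold for every pair of curvatures, both without constraints and under cardinality and matroid constraints.

Two questions remain. Algorithm 1 loses an $\varepsilon$ and is much slower than Conditioned Greedy, so a fast deterministic algorithm attaining $\Phi$ would be useful. Also, under a cardinality constraint with $L>G$, our lower bound holds only in the oracle model. We do not know whether it extends to explicit coverage functions.
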